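# Under Full-Support Fading, the Han–Kobayashi Region Is the Capacity Region Only When Interference Costs Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Han–Kobayashi (HK) scheme with joint coding across fading states, arbitrary input distributions, power control, and time-sharing is studied for two-user ergodic fading Gaussian interference channels. All nodes know the current state. The fading is i.i.d. over time, and its law has full support and a finite logarithmic moment, as for independent Rayleigh or Rician links. It is shown that the HK region is the capacity region if and only if it contains the pair of interference-free capacities, and this condition is reduced to two explicit inequalities. For any positive weights, the HK scheme maximizes the weighted sum-rate if and only if it meets one of three elementary outer bounds. In particular, for independent Rayleigh links with equal variances and equal power constraints, it falls strictly short of the sum-capacity at every signal-to-noise ratio. The improvement, whose size is not estimated, comes from correlating the symbols sent in two different fading states.

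## I. Introduction

The standard inner bound for the two-user interference channel (IFC) is due to Han and Kobayashi (HK) [1], [2]. For non-fading Gaussian IFCs it is tight under strong interference [1] and is always within one bit of the capacity region [3]. Genie-aided outer bounds are developed in [3] and [4].

For ergodic fading IFCs with perfect channel state information, Sankar, Shang, Erkip, and Poor [5] determine the sum-capacity of the *ergodic very strong* (EVS), *uniformly strong*, *uniformly mixed*, and one-sided *uniformly weak* sub-classes. Parallel channels with noisy interference are treated in [6]. In [7], Sankar, Erkip, and Poor unify the achievable schemes for the two-sided sub-classes through a single HK scheme that codes jointly across all states. Its sum-rate solves a max-min problem, in which either one bound is maximized alone or several bounds are balanced against each other.

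The coding in [7] is joint only in its messages: the symbols sent in different states are independent. Furthermore, every sub-class above except EVS restricts each individual state, and therefore excludes Rayleigh fading. This suggests the following question. *When every fading state can occur, for which fading laws is it enough to share the messages across states?*

In this paper, we answer this question for i.i.d. fading with full support and a finite logarithmic moment, even when the HK scheme may use arbitrary input distributions and time-sharing. The HK region is the capacity region exactly for an explicit enlargement of the EVS sub-class, in which both users achieve their interference-free capacities. For a single weighted sum-rate, the HK scheme is optimal exactly when it meets the interference-free bound or one of the two one-sided genie bounds. In all other cases, it is strictly improved by pairing two kinds of fading states and correlating both users' symbols within each pair. These cases include symmetric Rayleigh fading at every signal-to-noise ratio, provided the cross-links are on average no stronger than the direct links.

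The closest earlier result is that of Nair, Xia, and Yazdanpanah [8], who find particular binary IFCs on which a two-letter scheme beats the HK region. In their example one user repeats a symbol while the other correlates its inputs, and our constructions share this feature. For non-fading Gaussian IFCs, Nair and Ng [9] show that correlating Gaussian inputs over time gives no gain. Wydaeghe [10] gives a non-fading channel on which non-Gaussian inputs beat Gaussian ones, using a scheme that lies within the HK region. In contrast, we improve on the full HK region, and we determine all full-support fading laws for which this is possible.

Pairing of fading states originates in interference alignment [11], [12]. Our upper bounds use the relation between mutual information and estimation error [13], an auxiliary observation in the spirit of [14], and the transportation argument of Polyanskiy and Wu [15]. Section II describes the channel model. Section III contains the scheme, the main theorem, and its proof. Section IV concludes.

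## II. Channel Model

In each channel use,
$$\mathbf Y=\mathbf H\mathbf X+\mathbf Z,$$
where $Z_1,Z_2\sim\mathcal{CN}(0,1)$ and $H_{j,k}$ is the gain from transmitter $k$ to receiver $j$. We write $g_{jk}=|H_{j,k}|^2$ and $C(x)=\ln(1+x)$, and measure rates in nats. The state $\mathbf H$ is i.i.d. over time, is known to all nodes when it occurs, and satisfies $\mathbb E[C(\|\mathbf H\|^2)]<\infty$. Its entries may be dependent. The fading has *full support* if every nonempty open subset of $\mathbb C^{2\times2}$ has positive probability.

Transmitter $k$ has an average power constraint $\overline P_k\in(0,\infty)$. A power policy $P_k=P_k(\mathbf H)$ is feasible if $\mathbb E[P_k]\le\overline P_k$. We denote the capacity region by $\mathcal C$, and for any region $\mathcal R$ we set
$$S(\beta;\mathcal R)=\sup_{R\in\mathcal R}(\beta_1R_1+\beta_2R_2).$$

Without interference, link $k$ has capacity $C_k=\mathbb E[C(g_{kk}P_k^{wf})]$. Here $P_k^{wf}=(1/\theta_k-1/g_{kk})^+$ is the waterfilling policy, with $\theta_k>0$ chosen to meet the power constraint [16]. Let $\mathcal O_0=[0,C_1]\times[0,C_2]$, and put
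$$\Delta_1=\big(C(g_{22}P_2)-C(g_{12}P_2)\big)^+ .$$
Let $\mathcal O_1$ be the union, over feasible power policies, of the non-negative rate pairs satisfying
$$R_2\le\mathbb E[C(g_{22}P_2)],\qquad R_1+R_2\le\mathbb E[C(g_{11}P_1+g_{12}P_2)+\Delta_1].\tag{1}$$
At the waterfilling policies $P_k=P_k^{wf}$, define
$$\Gamma_1=\mathbb E\big[C(g_{11}P_1+g_{12}P_2)+\Delta_1\,1\{g_{12}P_1=0\}\big]-C_1-C_2.\tag{2}$$
We obtain $\mathcal O_2$ and $\Gamma_2$ by swapping the indices 1 and 2.

For an output $Y\in\mathbb C^n$, we write $\bar h(Y|U)=h(Y|U)-n\ln(\pi e)$. We use three known facts.

*Estimation* [13]: For a pair $(U_2,X_2)$ with $\mathbb E|X_2|^2=p_2$, let $I(s)=I(X_2;\sqrt sX_2+Z\,|\,U_2)$. Then $I'(s)=m(s)$, the minimum mean-square error of $X_2$ given $U_2$ and $\sqrt sX_2+Z$. The function $m$ is non-increasing, and $m(s)\le p_2/(1+sp_2)$. Hence $I$ is concave, and
$$I(g_{22})-I(g_{12})\le\big(C(g_{22}p_2)-C(g_{12}p_2)\big)^+.\tag{3}$$

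*Transportation* [17]: A complex random variable $W$ can be coupled with $W_G\sim\mathcal{CN}(0,N)$ so that $\mathbb E|W-W_G|^2\le N\,D(W\|W_G)$.

*Variational inequality*: For bounded $f$, $\mathbb E f(W)\le D(W\|W')+\ln\mathbb E e^{f(W')}$.

## III. Achievable Scheme and Conditions for Optimality

An *input* $\pi$ is a law of $(U_1,X_1,U_2,X_2)$ under which $(U_1,X_1)$ is independent of $(U_2,X_2)$ and $p_k=\mathbb E\|X_k\|^2<\infty$. The variable $U_k$ carries the common message of user $k$. For a state $\mathbf h$, define
$$\begin{aligned}
b_1&=I(X_1;Y_1|U_2),\\
b_3&=I(X_1,U_2;Y_1)+I(X_2;Y_2|U_1,U_2),\\
b_5&=I(X_1,U_2;Y_1|U_1)+I(X_2,U_1;Y_2|U_2),\\
b_6&=I(X_1,U_2;Y_1)+I(X_1;Y_1|U_1,U_2)+I(X_2,U_1;Y_2|U_2).
\end{aligned}$$
Swapping the users in $b_1,b_3,b_6$ gives $b_2,b_4,b_7$, respectively.

An *HK policy* selects a scalar input as a function of $\mathbf H$ and a time-sharing variable. It yields the averages $B_i=\mathbb E[b_i]$ and $P=\mathbb E[(p_1,p_2)]$, and the rate bounds
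$$a_i\cdot R\le B_i,\qquad i=1,\dots,7,\tag{4}$$
where
$$a_1=(1,0),\quad a_2=(0,1),\quad a_3=a_4=a_5=(1,1),\quad a_6=(2,1),\quad a_7=(1,2).$$
The region $\mathcal R_{HK}$ is the closure of the set of $R\ge0$ that satisfy (4) for some HK policy with $P\le\overline P$. Gaussian inputs without time-sharing give the scheme of [7].

A *paired policy* modifies an HK policy as follows. Fix disjoint sets of states $A'$ and $A''$, and a number $0<\rho\le\min(\Pr[A'],\Pr[A''])$. Using the time-sharing sequence, mark each occurrence of $A'$ with probability $\rho/\Pr[A']$, and each occurrence of $A''$ with probability $\rho/\Pr[A'']$. The $j$th marked uses of $A'$ and $A''$ together form one use of an IFC with inputs in $\mathbb C^2$. On it we use a fixed two-dimensional input $\pi^{(2)}$. Unmarked uses follow the original policy. The averages become
$$(B,P)=\mathbb E\big[1\{\text{unmarked}\}(b,p)\big]+\rho\,\mathbb E\big[(b,p)(\mathbf H',\mathbf H'';\pi^{(2)})\big],\tag{5}$$
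where $\mathbf H'$ and $\mathbf H''$ are independent and distributed as $\mathbf H$ conditioned on $A'$ and $A''$. Since $\pi^{(2)}$ is fixed, no future state needs to be known.

Let $\mathcal V$ be the convex hull of the vectors $(B,P)$ of all HK and paired policies with finite average powers. The unmarked uses and the pairs are the letters of a memoryless IFC, and their proportions converge by the law of large numbers. The HK theorem in the form of [2], with the kind of letter included in the time-sharing variable, therefore gives the following.

**Proposition 1.** *If $(B,P)\in\mathcal V$ and $P\le\overline P$, then every $R\ge0$ satisfying (4) belongs to $\mathcal C$.*

**Theorem 2.** *Consider an IFC as in Section II whose fading has full support.*

*(a) The following are equivalent: $\mathcal R_{HK}=\mathcal C$; $\ \mathcal R_{HK}=\mathcal O_0$; $\ \min(\Gamma_1,\Gamma_2)\ge0$.*

*(b) For any $\beta_1,\beta_2>0$, we have $S(\beta;\mathcal R_{HK})=S(\beta;\mathcal C)$ if and only if*
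$$S(\beta;\mathcal R_{HK})=\min_{i\in\{0,1,2\}}S(\beta;\mathcal O_i).$$

*(c) If $\overline P_1=\overline P_2$ and the fading law is invariant under swapping the users, then the HK scheme achieves the sum-capacity if and only if $\Gamma_1\ge0$.*

*(d) Let the gains be independent, with $\mathcal{CN}(0,1)$ direct links and $\mathcal{CN}(0,\sigma^2)$ cross-links, $0<\sigma^2\le1$. Then, for every $\overline P_1=\overline P_2>0$, the largest HK sum-rate is strictly smaller than the sum-capacity.*

**Remark 3.** Deleting the non-negative term containing $\Delta_k$ from $\Gamma_k$, and requiring the rest to be positive, gives the EVS conditions of [5]. The extra term accounts for private messages sent when they cause no harm. For the sum-rate, part (b) says that the HK scheme is optimal only when the max-min value equals the maximum of one of the three bounds $B_1+B_2$, $B_3$, and $B_4$ taken alone. Full support cannot simply be dropped, as uniformly strong IFCs show.

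*Proof:* We attach Lagrange multipliers to the seven bounds in (4) and to the two power constraints. We then show that, unless the multipliers have one of three special forms, some pair of states is worth strictly more together than apart. The three forms correspond to $\mathcal O_0$, $\mathcal O_1$, and $\mathcal O_2$.

For $w\in\mathbb R_+^7$ and $\mu_1,\mu_2>0$, let
$$L=w\cdot b-\mu\cdot p,\qquad\Lambda(\mathbf h)=\sup_\pi L(\mathbf h;\pi),$$
where the supremum is over all scalar inputs. Call $(w,\mu)$ *improvable* if there are distinct states $\mathbf h',\mathbf h''$ and a jointly Gaussian input $\pi^{(2)}$ such that
$$L(\mathbf h',\mathbf h'';\pi^{(2)})>\Lambda(\mathbf h')+\Lambda(\mathbf h'').\tag{6}$$
This property is unchanged by positive scaling of $(w,\mu)$. For $N\ge1$, let $\ell(N)=\ln N-1+1/N$, so that
$$C(x)\le\ell(N)+x/N,\qquad\text{with equality at }x=N-1.\tag{7}$$

***A pair of states with one cross-link absent:*** Put
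$$\lambda=w_1+w_4+w_6,\qquad\nu=w_2+w_4+w_7,\qquad\gamma=w_3+w_5+w_6+w_7.$$
We show that $(w,\mu)$ is improvable whenever $\lambda\gamma>0$. Scale so that $\gamma=1-\lambda$.

When $h_{2,1}=0$, the quantities $b_1,b_2,b_3$ do not depend on $U_1$. Moreover,
$$b_4\le b_1+b_2,\qquad b_5\le b_3,\qquad b_6\le b_1+b_3,\qquad b_7\le b_2+b_3,$$
with equality if $U_1$ is constant. Given $c_1,c_2,G>0$, choose
$$h_{1,1}=\sqrt{\mu_1/c_1},\qquad h_{1,2}=\sqrt{\mu_2/c_2},\qquad h_{2,2}=\sqrt G\,h_{1,2}.$$
After rescaling the inputs, this state is $Y_1=X_1+X_2+Z_1$, $Y_2=\sqrt GX_2+Z_2$, and
$$L\le\lambda b_1+\nu b_2+(1-\lambda)b_3-c_1p_1-c_2p_2.\tag{8}$$
Equality holds for constant $U_1$. The same is true for a pair of such states, with the power costs added.

Fix an integer $r>8/\lambda$ and a number $N\ge2r/\lambda$, and let $M>2$ be large. The two states are
$$\begin{aligned}
\mathbf h':&\quad G=\frac{1-\lambda/N}{1-\lambda},&&c_1=\frac1N,&&c_2=\nu G+\frac{1-\lambda+\lambda/r}{N};\\
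\mathbf h'':&\quad G''=1,&&c_1''=1,&&c_2''=\frac{1-\lambda+\nu}{M}.
\end{aligned}$$

In $\mathbf h''$, we have $b_1\le p_1$, $b_2\le C(p_2)$, and $b_3=\bar h(Y_1)\le p_1+C(p_2)$. Thus
$$\Lambda(\mathbf h'')\le(1-\lambda+\nu)\ell(M).\tag{9}$$

In $\mathbf h'$, give receiver 1 the observation $\tilde Y=\sqrt sX_2+\tilde Z$, where $\tilde Z\sim\mathcal{CN}(0,1)$ is independent of everything else. Since $(U_2,\tilde Y)$ is independent of $X_1$,
$$\begin{aligned}
b_1&\le\bar h(Y_1|U_2,\tilde Y)-\bar h(X_2+Z_1|U_2,\tilde Y)\\
&\le C(p_1+m(s))-[I(s+1)-I(s)].
\end{aligned}$$
Also, $b_2\le Gp_2$ and $b_3\le C(p_1+p_2)+I(G)-I(1)$. By (7) and (8), for every $s\ge0$,
$$L-\ell(N)\le\frac{\lambda m(s)}N-\lambda[I(s+1)-I(s)]+(1-\lambda)[I(G)-I(1)]-\frac{\lambda p_2}{rN}.\tag{10}$$

Since $0\le m\le p_2$, there is an $s\in\{0,1/N,\dots,(r-1)/N\}$ with
$$m(s)-m(s+1/N)\le p_2/r.$$
Our choices give $(1-\lambda)(G-1)=\lambda(1-1/N)$ and $r/N\le\lambda/2\le\min(1,G-1)$. Hence $s+1/N\le1$ and $s+1\le G$. Comparing slopes of chords of the concave function $I$, we obtain
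$$(1-\lambda)[I(G)-I(1)]\le\lambda[I(s+1)-I(s+1/N)].$$
Furthermore, $I(s+1/N)-I(s)\ge m(s+1/N)/N$. The right side of (10) is therefore at most
$$\frac\lambda N\Big[m(s)-m(s+1/N)-\frac{p_2}r\Big]\le0,$$
and so
$$\Lambda(\mathbf h')\le\ell(N).\tag{11}$$

We now use the two states together. Let $K=N-1$ and $d=\lambda/(2N)$. Take $U_1$ constant, and take independent $V_1\sim\mathcal{CN}(0,K)$, $V_2\sim\mathcal{CN}(0,1)$, and $U_2\sim\mathcal{CN}(0,M-2)$. With the first coordinate sent in $\mathbf h'$, set
$$X_1=(V_1,\,-dtV_1),\qquad X_2=(tV_2,\,U_2+V_2).\tag{12}$$
When receiver 1 uses its second output to cancel $V_2$, the inverted copy of $V_1$ reinforces its own signal. This gain is linear in $d$, while its power cost is quadratic.

The information terms in (8) equal
$$\lambda\bar h(Y_1|U_2)+(1-\lambda)\bar h(Y_1)-\bar h(X_2+Z_1|U_2)+(1-\lambda)\bar h(Y_2|U_2)+\nu\bar h(Y_2),$$
where
$$\begin{aligned}
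\bar h(Y_1|U_2)&=\ln\big[2+t^2+K(1+d^2t^2)+K(1+dt^2)^2\big],\\
\bar h(Y_1)&=\ln\big[(N+t^2)(M+Kd^2t^2)-t^2(1-Kd)^2\big],\\
\bar h(X_2+Z_1|U_2)&=\ln(2+t^2),\\
\bar h(Y_2|U_2)&=\ln(2+Gt^2),\\
\bar h(Y_2)&=\ln\big[M+Gt^2(M-1)\big].
\end{aligned}$$
The power cost is $K/N+c_2t^2+Kd^2t^2+c_2''(M-1)$. At $t=0$, we get $L=\ell(N)+(1-\lambda+\nu)\ell(M)$. As $M\to\infty$, the derivative of $L$ with respect to $t^2$ at $t=0$ tends to
$$\begin{aligned}
&\frac{\lambda(1+Kd^2+2Kd)}{2N}+\frac{1-\lambda}N-\frac12+\frac{(1-\lambda)G}2+\nu G-c_2-Kd^2\\
&\qquad=\frac{\lambda K(d^2+2d)}{2N}-Kd^2-\frac\lambda{rN}\\
&\qquad\ge\frac\lambda N\Big(\frac{\lambda K}{4N}-\frac1r\Big)>0,
\end{aligned}$$
because $K/N\ge1/2$ and $r>8/\lambda$. Choose $M$ large and then $t>0$ small. Then (9) and (11) give (6).

***A pair of states with one direct link absent:*** We show that $(w,\mu)$ is also improvable when $w_5$ is the only nonzero weight. Scale so that $w_5=1$, and choose
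$$h_{1,1}=0,\qquad h_{2,1}=\sqrt{\mu_1/c_1},\qquad h_{2,2}=\sqrt{\mu_2/c_2},\qquad h_{1,2}=\epsilon h_{2,2}.$$
After rescaling, $Y_1=\epsilon X_2+Z_1$ and $Y_2=X_1+X_2+Z_2$. Then
$$L\le I(U_2;Y_1)+\bar h(Y_2|U_2)-c_1p_1-c_2p_2,\tag{13}$$
with equality if $U_1=X_1$. Again the same holds for a pair of such states.

Let $\mathbf h'$ have a small $\epsilon>0$ and $c_1=c_2=1/3$. Let $\mathbf h''$ have $1$ in place of $\epsilon$, with $c_1''=1$ and $c_2''=1/M$. In $\mathbf h''$, the information terms in (13) equal
$$I(X_2;X_2+Z_1)+I(X_1;Y_2|U_2)\le C(p_2)+p_1.$$
Thus $\Lambda(\mathbf h'')\le\ell(M)$.

We claim that
$$\Lambda(\mathbf h')\le\ell(3)+o(\epsilon^4)\qquad\text{as }\epsilon\to0.\tag{14}$$
Centering the inputs only lowers their cost, so assume zero means. Put $J=I(U_2;Y_1)$ and $D=D(Y_2\|\mathcal{CN}(0,3))$. The right side of (13) equals $\ell(3)+J-I(U_2;Y_2)-D$. We must therefore show, uniformly over inputs, that
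$$J\le I(U_2;Y_2)+D+o(\epsilon^4).\tag{15}$$

Assume $\epsilon^2\le1/12$. With $y=(1+p_1+p_2)/3$, we have $D\ge y-1-\ln y$. If $p_2>12$, then $y>4$ and $D\ge y/4\ge\epsilon^2p_2\ge J$. We may thus assume $p_2\le12$, and hence $J\le1$.

We first truncate the noise $W=X_1+Z_2$ through which receiver 2 sees $X_2$. Let $T=\ln(1/\epsilon)$. Since $W$ is independent of $X_2$, there is an $x_0\in\mathbb C$ such that
$$q:=\Pr[|x_0+W|>T]\le\Pr[|Y_2|>T].$$
The variational inequality, applied to $(T^2/6)\,1\{|Y_2|>T\}$, gives $qT^2/6\le D+e^{-T^2/6}$. The binary entropy satisfies $h_b(q)\le cq+e^{-c}$ for every real $c$. Taking $c=T^2/6-1$, we get
$$h_b(q)+q\le D+4e^{-T^2/6}.\tag{16}$$
If $q=1$, this already proves (15). Otherwise, let $W_0$ be independent of $(U_2,X_2)$ and distributed as $x_0+W$ conditioned on $|x_0+W|\le T$. Revealing whether this event occurs adds at most $h_b(q)$ to $I(U_2;Y_2)$. Hence
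$$(1-q)\,I(U_2;X_2+W_0)\le I(U_2;Y_2)+h_b(q).\tag{17}$$

We next show that $Y_1$ is nearly a degraded version of $X_2+W_0$. Write $Z_1=G_1+G_2+G_3+G_4$, where the $G_i$ are independent with the $\mathcal{CN}(0,1/4)$ density $\varphi$. Let $G_0$ be an independent variable with density $\varphi$ conditioned on $|G_0|\le T$. If $|x|\le T$ and $|z-\epsilon x|\le T$, then $\varphi(z-\epsilon x)\le e^{12\epsilon T^2}\varphi(z)$. The density $f$ of $\epsilon W_0+G_0$ therefore satisfies
$$(1-\delta)f\le\varphi,\qquad\text{where }1-\delta=e^{-12\epsilon T^2}(1-e^{-4T^2}).$$

Thus each of $G_1,G_2,G_3$ can be generated by tossing a coin that selects the density $f$ with probability $1-\delta$. The coins are independent of $(U_2,X_2)$, so revealing them cannot decrease $J$. If some coin selects $f$, then $Y_1$ is $\epsilon(X_2+W_0)$ plus independent noise. If none does, the noise $G_4$ still limits the information to $4\epsilon^2p_2\le48\epsilon^2$. Therefore,
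$$J\le I(U_2;X_2+W_0)+48\epsilon^2\delta^3.\tag{18}$$
Since $J\le(1-q)J+q$, inequalities (16)–(18) give
$$J\le I(U_2;Y_2)+D+4e^{-T^2/6}+48\epsilon^2\delta^3.$$
Here $\delta=O(\epsilon\ln^2(1/\epsilon))$, so both error terms are $o(\epsilon^4)$. This proves (14).

To use the two states together, take independent $V_1,V_2\sim\mathcal{CN}(0,1)$ and $U_2\sim\mathcal{CN}(0,M-1-t^2)$, and set
$$U_1=X_1=(V_1,\,-tV_1),\qquad X_2=(V_2,\,U_2+tV_2).\tag{19}$$
The two users' correlations cancel at receiver 2 but not at receiver 1. We get
$$L=\ln\frac{(1+\epsilon^2)M-\epsilon^2t^2}{1+\epsilon^2+t^2}+\ln[3(1+2t^2)]-\frac23-t^2-\frac{M-1}M.$$
Let $t^2=\epsilon^2/8$. As $M\to\infty$, the difference $L-\ell(3)-\ell(M)$ tends to
$$C(2t^2)-t^2-C\Big(\frac{t^2}{1+\epsilon^2}\Big)\ge\frac{\epsilon^2t^2}{1+\epsilon^2}-2t^4\ge\frac{\epsilon^4}{32}.$$
Choose $\epsilon$ small and then $M$ large. By (14), we obtain (6).

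***The remaining weights:*** By swapping the users, the first construction also applies when $\lambda'\gamma'>0$, where
$$\lambda'=w_2+w_3+w_7,\qquad\gamma'=w_4+w_5+w_6+w_7.$$
If $(w,\mu)$ is not improvable, then $\lambda\gamma=\lambda'\gamma'=0$. This leaves four possibilities.

| Vanishing sums | Set containing the support of $w$ |
|---|---|
| $\gamma=\gamma'=0$ | $\{1,2\}$ |
| $\lambda=\gamma'=0$ | $\{2,3\}$ |
| $\gamma=\lambda'=0$ | $\{1,4\}$ |
| $\lambda=\lambda'=0$ | $\{5\}$ |

For $w\ne0$, the second construction excludes the last row. We call the first three rows types 0, 1, and 2, respectively.

***Continuity in the state:*** Each mutual information in $b_i$ is a difference of two terms of the form $I(\mathbf X;\mathbf f\mathbf X+Z|U)$. Here $U$ is a subset of $\{U_1,U_2\}$, and $\mathbf f$ is a row of $\mathbf h$, possibly with one entry set to zero.

Let $\|\mathbf f'-\mathbf f\|\le\eta\le1/2$, and split $Z$ into independent Gaussian parts $Z'$ and $Z''$ of variances $1-\eta$ and $\eta$. Then
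$$\begin{aligned}
I(\mathbf X;\mathbf f'\mathbf X+Z|U)&\le I(\mathbf X;\mathbf f\mathbf X+Z'|U)+I(\mathbf X;(\mathbf f'-\mathbf f)\mathbf X+Z''|U)\\
&\le I(\mathbf X;\mathbf f\mathbf X+Z|U)-\ln(1-\eta)+\eta(p_1+p_2).
\end{aligned}$$
Thus the $b_i$ are continuous in $\mathbf h$, uniformly over inputs of bounded power.

Each mutual information is at most $C(\|\mathbf h\|^2(p_1+p_2))$, while $\Lambda\ge0$ and $\mu_1,\mu_2>0$. For $\mathbf h$ in a bounded set, the supremum defining $\Lambda$ can therefore be restricted to inputs of bounded power. Hence $\Lambda$ is continuous. The left side of (6) is also continuous in the two states, since it consists of log-determinants of matrices bounded below by the identity. Consequently, (6) persists with some margin $\kappa>0$ on disjoint open neighborhoods $A'$ of $\mathbf h'$ and $A''$ of $\mathbf h''$.

***Multipliers of an optimal HK scheme:*** Suppose that $\beta_1,\beta_2>0$ and
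$$S(\beta;\mathcal R_{HK})=S(\beta;\mathcal C)=:S^*.$$
Consider maximizing $\beta\cdot R$ over $R\ge0$ and $(B,P)\in\mathcal V$, subject to (4) and $P\le\overline P$. By Proposition 1, the value of this convex problem is $S^*$. Private Gaussian inputs of small constant power give a vector $(B^\circ,P^\circ)$ with $B^\circ>0$ and $P^\circ<\overline P$, so Slater's condition holds at $R=0$. By Lagrange duality, there are $w,\mu\ge0$ such that
$$\sum_iw_ia_i\ge\beta,\qquad w\cdot B+\mu\cdot(\overline P-P)\le S^*\quad\text{for all }(B,P)\in\mathcal V.\tag{20}$$
We call any such $(w,\mu)$ a *multiplier* for $\beta$.

Necessarily $\mu_1,\mu_2>0$. Indeed, if user $k$ alone sends a private Gaussian signal of power $x$, then $w\cdot B\ge\beta_k\mathbb E[C(g_{kk}x)]$. This is unbounded in $x$, which contradicts (20) if $\mu_k=0$.

Suppose a multiplier is improvable. Take $A'$, $A''$, and $\kappa$ as above. By full support, $\rho=\min(\Pr[A'],\Pr[A''])$ is positive. Choose an HK policy with $P\le\overline P$ and a rate pair satisfying (4) with $\beta\cdot R>S^*-\rho\kappa$. For this policy,
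$$w\cdot B+\mu\cdot(\overline P-P)\ge\beta\cdot R>S^*-\rho\kappa.$$
By (5), pairing $A'$ with $A''$ increases the left side by at least
$$\rho\,\mathbb E\big[L(\mathbf H',\mathbf H'';\pi^{(2)})-\Lambda(\mathbf H')-\Lambda(\mathbf H'')\big]\ge\rho\kappa.$$
This contradicts (20). We conclude that *if the HK scheme is optimal for $\beta$, then every multiplier for $\beta$ is of type 0, 1, or 2.*

***Part (b):*** The inclusions $\mathcal C\subseteq\mathcal O_i$ are standard [3]–[5], and we recall only the argument for the sum bound in (1). Let $\tilde Y_j=H_{j,2}X_2+Z_j$. In each state, couple the noises so that the weaker of $\tilde Y_1,\tilde Y_2$ is a degraded version of the stronger. By Fano's inequality,
$$\begin{aligned}
n(R_1+R_2)-o(n)&\le I(X_1^n;Y_1^n|\mathbf H^n)+I(X_2^n;\tilde Y_1^n,\tilde Y_2^n|\mathbf H^n)\\
&=I(X_1^n,X_2^n;Y_1^n|\mathbf H^n)+I(X_2^n;\tilde Y_2^n|\tilde Y_1^n,\mathbf H^n).
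\end{aligned}$$
Bounding each letter separately, and using (3) and concavity in the powers, gives (1). This proves the "if" part.

Conversely, suppose the HK scheme is optimal for $\beta$, and take a multiplier. If it is of type 0, apply (20) to Gaussian waterfilling with $U_k=X_k$. This gives
$$S^*\ge w_1C_1+w_2C_2\ge S(\beta;\mathcal O_0).$$
Since $\mathcal R_{HK}$ is a closed subset of $\mathcal O_0$, it follows in this case that $(C_1,C_2)\in\mathcal R_{HK}$.

If the multiplier is of type 1, take Gaussian inputs with any feasible power policy. Set $U_1=X_1$. Set $U_2=X_2$ when $g_{12}\ge g_{22}$, and take $U_2$ constant otherwise. Then $B_2$ and $B_3$ are the right sides in (1), so (20) gives
$$\beta\cdot R\le w_2R_2+w_3(R_1+R_2)\le S^*\qquad\text{for all }R\in\mathcal O_1.\tag{21}$$
Type 2 is symmetric. This proves (b).

***Interference-free rates:*** We show that $(C_1,C_2)\in\mathcal R_{HK}$, or equivalently $\mathcal R_{HK}=\mathcal O_0$, if and only if $\Gamma_1,\Gamma_2\ge0$.

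For sufficiency, use Gaussian waterfilling. For $j\ne k$, take $U_k$ constant in the states with $g_{jk}P_j^{wf}=0$ and $g_{jk}<g_{kk}$, and take $U_k=X_k$ elsewhere. Then
$$B_1=C_1,\quad B_2=C_2,\quad B_3=C_1+C_2+\Gamma_1,\quad B_4=C_1+C_2+\Gamma_2.$$
Independence of $U_1$ and $U_2$ gives $I(U_k;Y_j|U_j)\ge I(U_k;Y_j)$. By the chain rule,
$$b_5\ge b_3+b_4-b_1-b_2,\qquad b_6\ge b_3+b_4-b_2,\qquad b_7\ge b_3+b_4-b_1.$$
Thus $(C_1,C_2)$ satisfies (4).

For necessity, define the deficits
$$e_k=C(g_{kk}P_k^{wf})-\theta_kP_k^{wf}-(b_k-\theta_kp_k).$$
They are non-negative because $b_k\le C(g_{kk}p_k)$ and $P_k^{wf}$ maximizes $C(g_{kk}x)-\theta_kx$. For an HK policy with $P\le\overline P$, we have $\mathbb E[e_k]\le C_k-B_k$. For $n\ge1$, let
$$F_n(\mathbf h)=\sup_\pi\,[\,b_3-n(e_1+e_2)\,].$$
If $(C_1,C_2)\in\mathcal R_{HK}$, then $\mathbb E[F_n]\ge C_1+C_2$ for every $n$. The functions $F_n$ are lower semicontinuous, non-negative, and non-increasing in $n$. Also, $F_1$ is at most $4C(\|\mathbf h\|^2)$ plus a constant. By dominated convergence, it suffices to bound $\lim_nF_n$ by the integrand in (2).

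Fix a state, and take zero-mean inputs that attain $F_n$ to within $1/n$. They satisfy $(n-1)(e_1+e_2)\le F_1+1$. Hence $e_k\to0$, and consequently $p_k\to P_k^{wf}$. Moreover,
$$b_3\le C(g_{11}p_1+g_{12}p_2)+I(g_{22})-I(g_{12}).\tag{22}$$
If $g_{12}P_1^{wf}=0$, the required bound follows from (3).

Otherwise, put $N=1+g_{11}P_1^{wf}=g_{11}/\theta_1>1$ and $W=h_{1,1}X_1+Z_1$. We argue as in [15]. Since $b_1\le\bar h(W)$, direct evaluation gives $D(W\|\mathcal{CN}(0,N))\le e_1$. Couple $W$ with $W_G\sim\mathcal{CN}(0,N)$, independently of $(U_2,X_2)$, so that $\mathbb E|W-W_G|^2\le Ne_1$.

Let $Y_G=h_{1,2}X_2+W_G$, and let $\psi_u$ be the negative log-density of $Y_G$ given $U_2=u$. Because this density is a Gaussian mixture, $\psi_u(y)-|y|^2/N$ is concave, and
$$\nabla\psi_{U_2}(Y_G)=(2/N)\,\mathbb E[W_G|Y_G,U_2].$$
This gradient has second moment at most $4/N$. Expanding $\psi_{U_2}$ at $Y_G$ and using the Cauchy–Schwarz inequality, we get
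$$h(Y_1|U_2)\le\mathbb E[\psi_{U_2}(Y_1)]\le h(Y_G|U_2)+2\sqrt{e_1}+e_1.$$
It follows that
$$b_1\le\ln N+I(g_{12}/N)-I(g_{12})+o(1).$$
Since $b_1\to\ln N$, we have $I(g_{12})-I(g_{12}/N)\to0$. Monotonicity and concavity of $I$ then give $\limsup\,[I(g_{22})-I(g_{12})]\le0$. Together with (22), this is the required bound. Hence $\Gamma_1\ge0$, and likewise $\Gamma_2\ge0$.

***Part (a):*** If $\mathcal R_{HK}=\mathcal O_0$, then $\mathcal R_{HK}=\mathcal C$. Suppose now that $\mathcal R_{HK}=\mathcal C\ne\mathcal O_0$. By the proof of (b), every multiplier for every positive $\beta$ is of type 1 or 2.

Let $\beta_1>\beta_2$. A multiplier of type 1 has $w_3\ge\beta_1$, so (21) gives $\beta_1(R_1+R_2)\le S^*$ on $\mathcal C$. A maximizer of $\beta\cdot R$ over $\mathcal C$ must then have $R_2=0$, and so $S^*\le\beta_1C_1$. However, by full support, user 2 obtains a positive rate by transmitting only when $g_{11}<\theta_1$, and this leaves user 1 the rate $C_1$. Thus type 1 is impossible, the multiplier is of type 2, and $w_4\ge\beta_2$.

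Now let $\beta\to(1,1)$ with $\beta_1>\beta_2$. Applying (20) to $(B^\circ,P^\circ)$ shows that the multipliers remain bounded. Since $S(\beta;\mathcal C)$ is continuous in $\beta$, any limit point is a multiplier for $(1,1)$, and it has $w_4\ge1$. In the same way, there is a multiplier for $(1,1)$ with $w_3\ge1$. Their average is a multiplier with $w_3,w_4>0$. It is of none of the three types, which is a contradiction.

***Part (c):*** Suppose the HK scheme achieves the sum-capacity. Swapping the users maps multipliers for $(1,1)$ to multipliers for $(1,1)$. By averaging, there is one with $w_3=w_4$. Since it is of type 0, 1, or 2, we must have $w_3=w_4=0$, and so it is of type 0. Hence $(C_1,C_2)\in\mathcal R_{HK}$ and $\Gamma_1\ge0$. The converse follows from (a), since $\Gamma_1=\Gamma_2$.

***Part (d):*** By (c), it suffices to show that $\Gamma_1<0$. Let $P_k=P_k^{wf}$ and $\theta=\theta_1=\theta_2$, and put
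$$q=\Pr[P_1>0]=e^{-\theta},\qquad E=\int_\theta^\infty\frac{e^{-g}}g\,dg.$$
Then $C_2=E$ and $\mathbb E[\theta P_2]=q-\theta E$, and Jensen's inequality gives $E\ge q/(1+\theta)$. When $P_1>0$, we have $1+g_{11}P_1=g_{11}/\theta$. Splitting (2) according to this event, we get
$$\Gamma_1=\mathbb E\Big[1\{g_{11}>\theta\}\,C\Big(\frac{g_{12}\theta P_2}{g_{11}}\Big)\Big]-qE+(1-q)\,\mathbb E\Big[\big(C(g_{12}P_2)-C(g_{22}P_2)\big)^+\Big].$$

Since $C(x)\le x$ and $\sigma^2\le1$, the first term is at most $(q-\theta E)E$. For the last expectation, use concavity of $C$ and the bound $\mathbb E[(g_{12}-g)^+]\le e^{-g}$. It is then at most
$$\int_\theta^\infty\frac{e^{-g}}g\cdot\frac{e^{-g}(g-\theta)}g\,dg\le\frac{qE}{1+\theta}\le E^2,$$
where we used $e^{-x}x/(x+\theta)\le x/[(1+x)(x+\theta)]\le1/(1+\theta)$ for $x\ge0$. Therefore,
$$\Gamma_1\le-(\theta-1+e^{-\theta})E^2<0$$
for every $\theta>0$. $\blacksquare$

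## IV. Concluding Remarks

For two-user IFCs with i.i.d. full-support fading known at all nodes, we have determined when joint coding of messages across states, as in [7], achieves the capacity region. Even with arbitrary inputs and time-sharing, it does so exactly when it gives both users their interference-free capacities. Outside this sub-class, the channel is inseparable in a stronger sense than that of [5] and [7], since the rate region grows further when symbols are correlated across states. Gaussian signals on pairs of states suffice for a strict improvement.

We have not estimated the size of this improvement, and the gain from our particular constructions may be very small. Our results do not determine the capacity region outside the interference-free sub-class, and they do not apply to non-fading channels. It is natural to ask how much the best pairing of states gains under Rayleigh fading, and whether larger groups of states gain more.
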